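# Shifting the Diagonal Proves That Inflation Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique uses linear programs of increasing order to test whether a causal structure with latent variables can explain an observed distribution. Navascués and Wolfe showed that a distribution passing the test of order $n$ is $O(\sqrt{L/n})$-close in Euclidean norm to a compatible one, where $L$ is the number of latent variables. Their argument goes through a finite de Finetti theorem and polynomial optimization. We give a proof that needs neither. The grid of copy indices is a union of shifted diagonals, and each of these carries $n$ independent samples of the tested distribution. The theorem then reduces to the variance of a binomial variable, and the bound improves to $1/\sqrt n$ for every causal structure. We also prove their de Finetti theorem and its consequence for optimization, in a few lines and with explicit constants.

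## 1 Introduction

A **causal structure** is a directed acyclic graph recording which random variables may directly influence which others [1]. When some of the variables are latent, it is hard to tell which distributions of the remaining ones the graph can produce. This is the **causal compatibility problem**. It arises in statistics and in the study of quantum nonlocality in networks [2, 3].

The **inflation technique** of Wolfe, Spekkens and Fritz [4] relaxes the problem to linear programming. Navascués and Wolfe [5] arranged these relaxations into a hierarchy and proved it complete: every incompatible distribution is rejected at some order. Their proof has five steps.

1. Decompose the inflated distribution into symmetrized deterministic distributions.
2. Express the diagonal marginals of these through sampling without replacement.
3. Compare with sampling with replacement, obtaining a de Finetti theorem.
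4. Deduce that inflation approximately minimizes polynomials.
5. Apply this to the squared distance from the tested distribution.

The comparison in the third step goes back to Diaconis and Freedman [6], and Ref. [7] has a version with several urns. Gitton [8] clarified the argument through an equivalent hierarchy, postselected inflation, in which convergence is more transparent but soundness needs an argument. Both treatments rest on the fact that randomly chosen copy indices seldom coincide.

Our proof of completeness uses none of the five steps and estimates no probability of coincidence. It consists of one exact identity, followed by the inequality between the square of an average and the average of the squares.

Two ingredients are borrowed. The observation that an outcome of the inflated variables is itself a causal model comes from the Appendix of Ref. [5]. Writing a dependent average as an average of independent averages is Hoeffding's device for $U$-statistics [9, Sec. 5]; see also Ref. [10]. Our contribution is to notice that the inflation constraints supply exactly such a decomposition.¹

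Sections 2 and 3 define the problems and the hierarchy. Section 4 proves completeness. It also states the de Finetti theorem (Theorem 1 of Ref. [5]), which is now needed only for optimization and is proven in the Appendix. Section 5 treats partially specified distributions and general causal structures, and Section 6 concludes.

¹ *We recall second-moment, and possibly convexity, estimates for inflation in an unpublished manuscript on networks of bipartite sources. We cannot confirm its content or give a reference, and claim no priority over it.*

## 2 Preliminary Definitions

A **correlation scenario** $\mathcal G$ [2] has independent latent variables $U_1,\dots,U_L$ and observed variables $A_1,\dots,A_m$. The parents of $A_x$ are the latent variables indexed by a set $L_x\subseteq\{1,\dots,L\}$. We take $L_x$ nonempty, since giving $A_x$ a private latent parent does not change what can be observed.

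Each $A_x$ ranges over a finite set $\mathcal A_x$, while the latent variables are unrestricted. Subsets of $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ are called **events**. For a tuple $v$, we write $v^S$ for the subtuple of entries indexed by $S$.

A distribution $P$ on $\mathcal A$ is **compatible** with $\mathcal G$ if

$$
P(a)=\mathbb E\prod_{x=1}^m K_x\big(a_x\,\big|\,U^{L_x}\big)\tag{1}
$$

for some independent $U_1,\dots,U_L$ and some conditional distributions $K_x$. The compatible distributions form a compact set [11]; the short proof is recalled in the Appendix.

We consider the two tasks posed in Ref. [5].

**Problem 1 (Approximate Causal Compatibility).**
*Input:* $\mathcal G$, a distribution $P$, and $\epsilon>0$.
*Output:* if no compatible distribution is within Euclidean distance $\epsilon$ of $P$, a function that is negative at $P$ and nonnegative on all compatible distributions.

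**Problem 2 (Approximate Causal Optimization).**
*Input:* $\mathcal G$, a polynomial $F$ in the observed probabilities, and $\epsilon>0$.
*Output:* a number $f$ with $f\le f_\star\le f+\epsilon$, where $f_\star$ is the minimum of $F$ over compatible distributions.

## 3 The Inflation Hierarchy as a Random Table

### 3.1 An example

In the triangle scenario, the variables $A,B,C$ depend on $(U_1,U_2)$, $(U_2,U_3)$ and $(U_3,U_1)$, respectively. Take $n$ copies of each latent variable, labelled by the integers modulo $n$. The inflated observed variables are $A^{ij},B^{jk},C^{ki}$. A joint outcome of all of them attaches a triple $(a^{ij},b^{jk},c^{ki})$ to each point $(i,j,k)$ of an $n\times n\times n$ grid.

The inflation test asks for a distribution over such outcomes with two properties. It must be invariant under relabelling the copies of any latent variable. Moreover, the $n$ triples on the diagonal $i=j=k$ must be independent samples of $P$.

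For $n=2$ the grid consists of the corners of a cube, which split into four antipodal pairs:

$$
\{000,111\},\quad\{100,011\},\quad\{010,101\},\quad\{001,110\}.
$$

The first pair is the diagonal and the others are relabellings of it. Each pair therefore carries two independent samples of $P$. Different pairs may be strongly correlated with each other, but this will not matter.

### 3.2 An arbitrary correlation scenario

A **table** is a list $\omega=(\omega_1,\dots,\omega_m)$ of functions $\omega_x:\mathbb Z_n^{L_x}\to\mathcal A_x$. In other words, it is a joint outcome of all inflated observed variables. Its **reading** at a point $i$ of the grid $\mathbb Z_n^L$ is

$$
\omega(i)=\big(\omega_1(i^{L_1}),\dots,\omega_m(i^{L_m})\big)\in\mathcal A .
$$

Permutations $\pi_1,\dots,\pi_L$ of $\mathbb Z_n$ relabel the arguments of the functions $\omega_x$. They turn $\omega$ into the table whose reading at $i$ is $\omega(\pi_1(i_1),\dots,\pi_L(i_L))$. A distribution $Q_n$ over tables is **symmetric** if it is invariant under all these relabellings.

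Write $\bar t=(t,\dots,t)\in\mathbb Z_n^L$. For $1\le g\le n$, the **diagonal marginal** $Q_n^g$ is the distribution of $(\omega(\bar1),\dots,\omega(\bar g))$ when $\omega$ is drawn from $Q_n$. An **$n$th-order inflation** of $P$ is a symmetric $Q_n$ such that

$$
Q_n^n=P^{\otimes n}.\tag{2}
$$

This is the linear program of Ref. [5].

A compatible $P$ has inflations of every order. To build one, draw $n$ independent copies of each $U_l$ in Eq. (1). Then draw each table entry independently from $K_x$, given the copies named by its indices. The result is symmetric, and distinct diagonal readings involve disjoint copies and disjoint entries, so Eq. (2) holds.

In the other direction, **every table is a causal model**. Let the $U_l$ be independent and uniform on $\mathbb Z_n$, and put $A_x=\omega_x(U^{L_x})$. This realizes the compatible distribution

$$
P_\omega(e)=\frac{\#\{i\in\mathbb Z_n^L:\ \omega(i)\in e\}}{n^L},\qquad e\subseteq\mathcal A.\tag{3}
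$$

## 4 Convergence of the Hierarchy

### 4.1 Causal compatibility

**Theorem 1.** *If $P$ has an $n$th-order inflation, then some distribution $\tilde P$ compatible with $\mathcal G$ satisfies*

$$
\|P-\tilde P\|_2^2\le\frac{1-\|P\|_2^2}{n}<\frac1n .
$$

*Proof.* Draw $\omega$ from the inflation. Fix an event $e$, and count its occurrences along the diagonal shifted by $s\in\mathbb Z_n^L$:

$$
N_s=\#\{t\in\mathbb Z_n:\ \omega(s+\bar t\,)\in e\}.
$$

By Eq. (2), $N_0$ is binomial with parameters $n$ and $P(e)$. So is every $N_s$, because adding $s$ is a relabelling. For each fixed $t$, the point $s+\bar t$ runs over the grid once as $s$ does. Hence

$$
P_\omega(e)=\frac1{n^L}\sum_s\frac{N_s}{n}.\tag{4}
$$

The square of an average is at most the average of the squares, so

$$
\mathbb E\big(P_\omega(e)-P(e)\big)^2\le\frac1{n^L}\sum_s\mathbb E\Big(\frac{N_s}{n}-P(e)\Big)^2=\frac{P(e)\big(1-P(e)\big)}{n}.\tag{5}
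$$

Summing over the events $e=\{a\}$ gives $\mathbb E\|P_\omega-P\|_2^2\le(1-\|P\|_2^2)/n$. Some table $\omega$ does at least as well as the mean, and we take $\tilde P=P_\omega$. ∎

Since the compatible set is closed, **$P$ is compatible if and only if it has inflations of every order.**

Theorem 1 also solves Problem 1 at any order $n\ge\epsilon^{-2}$. The marginals $Q_n^n$ of symmetric distributions form a polytope, which contains $R^{\otimes n}$ for every compatible $R$. If $P$ is farther than $\epsilon$ from the compatible set, then $P^{\otimes n}$ lies outside this polytope. Separation gives a vector $\overline F$ with $\overline F\cdot P^{\otimes n}<0\le\overline F\cdot Q_n^n$ for all symmetric $Q_n$, the constant term being absorbed by normalization. The required witness is $R\mapsto\overline F\cdot R^{\otimes n}$.

The proof uses only the $n^L$ cyclic shifts among the $(n!)^L$ relabellings. It therefore works without exchangeability, which is the hypothesis of a de Finetti theorem.

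It is also not tied to the Euclidean norm. Equation (4) expresses $P_\omega$ as an average of empirical distributions, each distributed like the empirical distribution $\hat P_n$ of $n$ independent samples of $P$. For every convex function $\Phi$, some compatible $\tilde P$ therefore satisfies

$$
\Phi(\tilde P)\le\mathbb E\,\Phi(\hat P_n).\tag{6}
$$

### 4.2 Causal optimization

For polynomials that need not be convex, we use Theorem 1 of Ref. [5] in the following explicit form. As there, $D(q,r)=\sum_y|q(y)-r(y)|$.

**Theorem 2.** *For every symmetric $Q_n$ and every $g\le n$, the compatible distributions $P_\omega$ of Eq. (3) satisfy*

$$
D\Big(Q_n^g,\ \sum_\omega Q_n(\omega)\,P_\omega^{\otimes g}\Big)\le\frac{L\,g(g-1)}{n}.
$$

The proof, given in the Appendix, conditions one random experiment in two ways. It keeps the coincidence estimate of Refs. [5, 6], but needs no symmetrized extreme points and no formulas for their marginals. The Appendix also shows that the factor $L$ cannot be removed from Theorem 2, although it is absent from Theorem 1.

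Let $F$ have degree at most $g$. Multiplying its lower-degree terms by powers of $\sum_aR(a)=1$, write $F(R)=\overline F\cdot R^{\otimes g}$. For $n\ge g$, let $f_n$ be the minimum of $\overline F\cdot Q_n^g$ over symmetric $Q_n$. Then

$$
f_n\le f_\star\le f_n+\|\overline F\|_\infty\frac{L\,g(g-1)}{n}.\tag{7}
$$

The first inequality holds because compatible distributions have inflations. For the second, take an optimal $Q_n$, note that

$$
f_\star\le\sum_\omega Q_n(\omega)F(P_\omega)=\overline F\cdot\sum_\omega Q_n(\omega)P_\omega^{\otimes g},
$$

and apply Theorem 2. Thus an order $O(1/\epsilon)$ solves Problem 2.

## 5 General Causal Structures

### 5.1 Restricted sets of events

Suppose that probabilities $P(e)$ are given only for the events in some family $E$. An $n$th-order inflation of these data is a symmetric $Q_n$ with

$$
Q_n^g(e^1\times\dots\times e^g)=P(e^1)\cdots P(e^g)\qquad\text{for all } g\le n \text{ and } e^1,\dots,e^g\in E.\tag{8}
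$$

If $E$ contains a partition of $\mathcal A$ whose given probabilities sum to one, the case $g=n$ implies the others by summation.²

Fix $e\in E$. By symmetry and the cases $g\le2$ of Eq. (8), the $n$ events $\{\omega(\bar t\,)\in e\}$ have probability $P(e)$ and are pairwise independent. So $N_0$ has the binomial mean and variance, which is all that Eq. (5) uses. Summing Eq. (5) with any weights $w_e\ge0$, we obtain a compatible $\tilde P$ with

$$
\sum_{e\in E}w_e\big(\tilde P(e)-P(e)\big)^2\le\frac1n\sum_{e\in E}w_e\,P(e)\big(1-P(e)\big).\tag{9}
$$

With unit weights, the Euclidean distance is at most $\sqrt{|E|/(4n)}$.

² *Ref. [5] displays only $g=n$ at this point, but its argument also uses the lower degrees, and they cannot be dropped in general. For two independent bits, the data $P(00)=0$, $P(01)=P(10)=1/4$ are incompatible. Yet the constraints with $g=n$ are met by giving weight $4^{-n}$ to each pair of $n$-bit strings with $n$ ones in total, and the remaining weight to the all-ones pair.*

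### 5.2 Unpacking

For a general causal structure $\mathcal G$, the test of Ref. [5] is defined through a reduction to a correlation scenario. We recall this reduction and verify it.

We may assume that latent variables have no parents. Indeed, the compatible set is unchanged if one joins the parents of a latent variable to its children and then deletes its incoming edges [12, Sec. 3.2]. Let $z$ denote the joint value of the parentless observed variables, and $a$ that of the remaining observed variables $A_1,\dots,A_m$. The data are the conditional distributions $P(a|z)$. They are compatible with $\mathcal G$ when

$$
P(a|z)=\mathbb E\prod_xK_x\big(a_x\,\big|\,\mathrm{pa}_x(a,z),\,U^{L_x}\big),\tag{10}
$$

where $\mathrm{pa}_x(a,z)$ lists the values of the observed parents of $A_x$.

The **unpacked scenario** $\mathcal G'$ replaces $A_x$ by a response function $r_x$, which maps values of its observed parents to $\mathcal A_x$. The variable $r_x$ keeps only the latent parents of $A_x$, and receives a private one if there are none. Let $E$ consist of the events

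$$
e_{a|z}=\{r:\ r_x(\mathrm{pa}_x(a,z))=a_x\ \text{ for all }x\}.
$$

For fixed $z$ these form a partition, because $r$ and $z$ determine $a$ recursively along the acyclic graph.

The data are compatible with $\mathcal G$ exactly when $P(a|z)=P'(e_{a|z})$ for some $P'$ compatible with $\mathcal G'$. Given a model for $\mathcal G$, draw the entries $r_x(v)$ independently from $K_x(\cdot\,|\,v,U^{L_x})$. Given a model for $\mathcal G'$, define $K_x(\cdot\,|\,v,U^{L_x})$ as the conditional distribution of $r_x(v)$. In both cases, the probability of $e_{a|z}$ given the latent variables is the product in Eq. (10).

The $n$th-order test for $\mathcal G$ is Eq. (8) for $\mathcal G'$, with $P(e_{a|z})=P(a|z)$. If the test is passed, Eq. (9) provides, for any weights $w_z\ge0$, a compatible $\tilde P(a|z)$ with

$$
\sum_zw_z\sum_a\big(\tilde P(a|z)-P(a|z)\big)^2\le\frac1n\sum_zw_z .\tag{11}
$$

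Unit weights give the rate $O(n^{-1/2})$ for conditional distributions.

For a joint distribution $P(a,z)$, the test first checks that the parentless observed variables are independent, and omits values of $z$ with probability zero. Taking $w_z=P(z)^2$ shows that the compatible distribution $P(z)\tilde P(a|z)$ is within Euclidean distance $1/\sqrt n$ of $P(a,z)$.

The compatible conditionals form a linear image of the compact compatible set of $\mathcal G'$, so the hierarchy is again complete. Witnesses follow by separation as before. Finally, a polynomial in the $P(a|z)$ is a polynomial of no larger degree in $P'$, so Eq. (7) for $\mathcal G'$ solves the optimization problem for $\mathcal G$.

## 6 Conclusions

An inflation of order $n$ is a random causal model whose observed distribution is an average of empirical distributions, each formed from $n$ independent samples of $P$. In expectation, it therefore approximates $P$ at least as well as $n$ samples do. This accounts for completeness and for the rate $n^{-1/2}$, with a constant independent of the graph and of the alphabets.

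We do not claim that this rate is optimal for a fixed causal structure. The argument also requires all inflated variables to have joint values, so it does not carry over directly to quantum inflation, where the convergence results of Refs. [13, 14] use de Finetti arguments.

## Appendix

**Proof of Theorem 2.** Draw $\omega$ from $Q_n$ and $g$ uniform grid points $i^1,\dots,i^g$, all independently. Let $M$ be the distribution of $(\omega(i^1),\dots,\omega(i^g))$. Conditioning on the table gives

$$
M=\sum_\omega Q_n(\omega)P_\omega^{\otimes g}.
$$

Now condition on the points instead. If no two of them agree in any coordinate, there are permutations with $\pi_l(t)=i^t_l$ for all $l$ and all $t\le g$. By symmetry, the conditional distribution is then $Q_n^g$. The remaining case has probability $\delta\le L\binom g2/n$, by the union bound. Hence $M=(1-\delta)Q_n^g+\delta M'$ for some distribution $M'$, and

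$$
D(Q_n^g,M)=\delta\,D(Q_n^g,M')\le2\delta\le\frac{L\,g(g-1)}{n}.\qquad∎
$$

**The factor $L$ in Theorem 2 is needed.** We use the urn example of Refs. [6, 7]. Take $m=L$, $L_x=\{x\}$ and $\mathcal A_x=\mathbb Z_n$, and let the $\omega_x$ be independent uniform permutations. Two distinct diagonal readings then differ in every coordinate with certainty. Compatible distributions are products, so two independent samples of one of them differ in every coordinate with probability at most $(1-1/n)^L$. Thus $Q_n^2$ is at distance at least $2[1-(1-1/n)^L]$ from every mixture of distributions $R^{\otimes2}$ with $R$ compatible. For fixed $L$ and large $n$, this is asymptotic to the upper bound $2L/n$.

**Compactness of the compatible set** [11]. In Eq. (1), $P$ is the mean of the bounded, finite-dimensional random vector $P(\cdot\,|\,U_1)$. It therefore lies in the convex hull of the values of that vector. By Carathéodory's theorem, $U_1$ can be replaced by a variable with at most $|\mathcal A|$ values without changing $P$. Repeat this for $U_2,\dots,U_L$. The compatible set is then the image of a finite product of simplices under a polynomial map, and so is compact. ∎
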